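# Risk-aware Q-Learning on a Single Time Scale

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask whether Q-learning with a nested risk measure needs an inner loop, or a faster time scale, to estimate risk. We consider finite discounted Markov decision processes with values in $[0,V]$. The risk measure is monotone, translation equivariant and of minimax form, with a continuous convex-concave loss that has bounded subgradients on compact convex sets. For this whole class, we give a time-homogeneous algorithm with a single step size that converges almost surely under the conditions of classical Q-learning, for every discount factor $\gamma<1$. We also analyze plain gradient descent-ascent inside Q-learning, with Q-values clipped to $[0,V]$ and a fixed ratio $\kappa$ between the two step sizes. For $\gamma\ge1/2$, it converges for all optimized certainty equivalents, models and visiting orders if and only if $\kappa\ge\gamma V/(2(1-\gamma))$. For the absolute semi-deviation, it fails almost surely on a three-state model for every $\kappa$. All convergence results are asymptotic.**

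## I. Introduction

Controllers for inventories, portfolios and energy systems often have to learn from a stream of transitions while guarding against rare losses. When the objective is expected cost, Q-learning demands very little of that stream. It makes one update per transition with one step size, and it converges in whatever order the state-action pairs are visited [2], [3]. We look for the same guarantee under the nested risk criteria of [4].

In [1], Huang and Haskell propose to write the risk measure as the value of a convex-concave problem, and to update its primal and dual variables alongside the Q-values. The step sizes of their risk-aware Q-learning (RaQL) algorithm are all of the same order. This creates a feedback loop: moving Q-values make the risk estimates lag, and the lag moves the Q-values. The bound stated in [1] needs $\gamma L_\Phi<1$, where $L_\Phi$ is a Lipschitz constant of the loss. For conditional value-at-risk (CVaR) with tail probability $\alpha$, this forces $\gamma<\alpha$.

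In this paper, we show how to stabilize the loop, and we determine when stabilization is needed.

1. We give a single-time-scale algorithm for every minimax risk measure that satisfies Assumption 1 (Theorem 1). It requires no smoothness, strong convexity, unique saddle point or lower bound on visiting frequencies. A Q-value moves only when an error bound, computed from the auxiliary variables, justifies the move.
2. For optimized certainty equivalents and $\gamma\ge1/2$, we find the exact step-size ratio from which the unmodified recursion always converges (Theorem 2). Below it, the recursion can fail for CVaR under a time-varying sampling rule that explores every pair at every step. Under uniform sampling, a ratio of smaller order in $1/(1-\gamma)$ suffices (Theorem 3).
3. For the absolute semi-deviation in the representation of [1], no ratio makes the unmodified recursion converge on all models, even under uniform sampling (Theorem 4).

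The algorithm printed in [1] attaches an inner index to its tables and fixes the last table at zero. By the *unmodified recursion* we mean its update formulas applied to one stationary table, with Q-values clipped to their a priori range. Our negative results concern that recursion, which is (4) below.

Earlier convergence proofs mostly keep the loop from forming. In [5], the risk is estimated by averaged iterates in a separate inner loop, and [6] adapts the training schedule of that method. In [7], dynamic CVaR is learned with two time scales. In [8], the horizon is finite, so errors pass only from later stages to earlier ones. A single time scale is known to suffice for special criteria that need no auxiliary optimization, such as shortfall risk [9] and exponential utility [10]. The general single-time-scale analysis in [11] assumes strongly monotone auxiliary dynamics with smooth solution maps, which CVaR on a finite state space does not have. To our knowledge, Theorem 1 is the first guarantee for the full minimax class without separated loops or time scales.

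Our arguments draw on several known ideas. The instability of asynchronous policy iteration is shown in [12], and a remedy is given in [13]. We use the regret inequality for gradient descent [14] with the weights of the value update, as is done for bandit regret in [15]. Our error bound is related to the accuracy certificates of [16], and ignoring small discrepancies is the dead-zone device of adaptive control [17]. The cycling of descent-ascent is classical [18], and damping it with a filtered copy of the variables appears in [19]. The proof of Theorem 3 uses a discounted form of the asymptotic regularity estimates of [20], [21].

## II. Preliminaries

This section fixes the model and the notation.

### A. Risk measure

Fix $V>0$. Random variables represent costs and take values in $[0,V]$. We consider law-invariant risk measures $\rho$ with two properties.

(A1) If $X\le X'+d$ for a constant $d\ge0$, then $\rho(X)\le\rho(X')+d$.

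(A2) $\rho(x)=x$ for every constant $x$.

Both hold for any normalized, monotone and translation equivariant risk measure. We do not assume that $\rho$ is convex. Following [1], we call $\rho$ a *minimax risk measure* if

$$\rho(X)=\min_{z\in\mathcal Z}\max_{y\in\mathcal Y}\mathbb E[G(z,y,X)], \tag{1}$$

where $\mathcal Z\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ are compact and convex, and $G$ is convex in $z$ and concave in $y$. Write $w=(z,y)$ and $\mathcal W=\mathcal Z\times\mathcal Y$, and let $D$ be the Euclidean diameter of $\mathcal W$. Let $F(w,x)=(g_z,-g_y)$, where $g_z$ is a subgradient of $G$ in $z$ and $g_y$ is a supergradient in $y$, both chosen measurably.

An *optimized certainty equivalent* (OCE) [22] has no dual variable and is given by

$$G(z,x)=z+\ell(x-z),\qquad \mathcal Z=[0,V]. \tag{2}$$

Here $\ell:\mathbb R\to\mathbb R$ is convex and nondecreasing, with $\ell(0)=0$ and $\ell(x)\ge x$. We take $F=1-\ell'(x-z)$ for a fixed subgradient selection $\ell'$. The choice $\ell(x)=x_+/\alpha$ gives $\mathrm{CVaR}_\alpha$.

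### B. Risk-aware MDPs

Consider a Markov decision process (MDP) with a finite set $\mathbb K$ of state-action pairs $i=(s,a)$. It has transition law $P(\cdot|i)$, costs $c(i)\in[0,C]$ and discount factor $\gamma\in(0,1)$. Put $V=C/(1-\gamma)$.

For $Q\in[0,V]^{\mathbb K}$, let $v_Q(s)=\min_aQ(s,a)$. Let $\rho_i(v)$ denote the risk of $v(s')$ when $s'\sim P(\cdot|i)$. By (A1) and (A2), the operator

$$(TQ)(i)=c(i)+\gamma\rho_i(v_Q) \tag{3}$$

maps $[0,V]^{\mathbb K}$ into itself, is monotone, and is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point is the optimal Q-function $Q^*$, and we write $v^*=v_{Q^*}$. We also put

$$f_i(w,v)=\sum_{s'}P(s'|i)\,G(w,v(s')).$$

At time $t$, the learner sees a pair $i=i_t$ and a next state $s'$. It has a step size $\lambda=\lambda_t$ and forms $x=v_Q(s')$. For a fixed ratio $\kappa>0$, the unmodified recursion makes the simultaneous updates

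$$
\begin{aligned}
Q(i)&\leftarrow\Pi_{[0,V]}\big\{(1-\lambda)Q(i)+\lambda\,[c(i)+\gamma G(w(i),x)]\big\},\\
w(i)&\leftarrow\Pi_{\mathcal W}\big\{w(i)-\kappa\lambda F(w(i),x)\big\},
\end{aligned}\tag{4}
$$

where $\Pi$ denotes Euclidean projection.

## III. The Certified Risk-aware Q-learning Algorithm

We first state our assumptions, and then the algorithm and its convergence theorem.

**Assumption 1:**

(i) The risk measure satisfies (A1), (A2) and (1).

(ii) $G$ is continuous on $\mathcal W\times[0,V]$, and $\|F\|_2\le L$ there, for some $L>0$.

(iii) The pair $i_t$ and the step size $\lambda_t\in[0,1]$ are measurable with respect to the history $\mathcal G_t$. Given $\mathcal G_t$, the next state has law $P(\cdot|i_t)$. Almost surely,

$$\sum_t\lambda_t1_{\{i_t=i\}}=\infty\quad\text{for all }i\in\mathbb K,\qquad\sum_t\lambda_t^2<\infty.$$

Assumption 1(iii) is the usual condition for risk-neutral Q-learning. It permits a single trajectory, an adaptive visiting order, and visiting frequencies that tend to zero. Assumption 1(ii) implies that $G$ is $L$-Lipschitz in each of $z$ and $y$.

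For each pair we store $Q$ and $w$, together with three running averages. These are $M$ for the loss, $\bar w$ for $w$, and $h$ for $\|w-\bar w\|_2$. The total is $2(p+q)+3$ numbers per pair.

**Algorithm 1** Certified RaQL

> Choose any $\kappa>0$ and any $B\ge2L+D+2D/\kappa$.
>
> For every pair, initialize $Q\in[0,V]$, $w,\bar w\in\mathcal W$, $M\in\mathbb R$ and $h\ge0$ arbitrarily.
>
> **for** $t=1,2,\dots$ **do**
>
> - Step 1. Observe a transition from $i_t$.
> - Step 2. Update the risk estimate of $i_t$.
> - Step 3. Move $Q(i_t)$ into the interval around that estimate.
>
> **end for**

In the following details, all table entries belong to the visited pair.

**Step 1:** Observe $s'$, and set $x=v_Q(s')$ and $\lambda=\lambda_t$.

**Step 2:** Update simultaneously

$$
\begin{aligned}
w&\leftarrow\Pi_{\mathcal W}\{w-\kappa\lambda\,[F(w,x)+w-\bar w]\}, &\bar w&\leftarrow(1-\lambda)\bar w+\lambda w,\\
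M&\leftarrow(1-\lambda)M+\lambda G(w,x), &h&\leftarrow(1-\lambda)h+\lambda\|w-\bar w\|_2 .
\end{aligned}\tag{5}
$$

**Step 3:** With the new entries, set $R=B(h+\|w-\bar w\|_2)$ and

$$Q\leftarrow\Pi_{[0,V]}\big\{\Pi_I\{Q\}\big\},\qquad I=[\,c+\gamma(M-R),\ c+\gamma(M+R)\,]. \tag{6}$$

Thus $Q$ is left alone while it lies in $I$. The rule depends on time only through $\lambda_t$, and one may take $\kappa=1$.

**Theorem 1:** (Convergence) Under Assumption 1, for every $\gamma\in(0,1)$, every $\kappa>0$ and all initial tables, Algorithm 1 satisfies $Q_t\to Q^*$ almost surely.

To analyze one pair, number its visits $n=0,1,\dots$. Write $\lambda_n$, $s_n'$ and $x_n=v_n(s_n')$ for the data of visit $n$. Table entries with index $n$ are taken just before that visit. Define

$$\pi_{j,n}=\prod_{j<l<n}(1-\lambda_l),\qquad\langle\phi_j\rangle_n=\sum_{j<n}\lambda_j\pi_{j,n}\,\phi_j .$$

The weights satisfy $\lambda_j\pi_{j,n}=\pi_{j,n}-\pi_{j-1,n}$. Their sum is at most one and tends to one, while the weight of each fixed $j$ tends to zero.

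**Lemma 1:** (a) Let $\xi_j$ be bounded martingale differences. Almost surely, $\sum_j\lambda_j\xi_j$ converges, $\langle\xi_j\rangle_n\to0$, and

$$\lim_{m\to\infty}\ \sup_{n>m}\Big|\sum_{j=m}^{n-1}\lambda_j\pi_{j,n}\xi_j\Big|=0.$$

(b) Suppose that $\Psi_j$ is bounded and $\lambda_j\phi_j\le\Psi_j-\Psi_{j+1}+O(\lambda_j^2)$. Then

$$\langle\phi_j\rangle_n\le\langle\Psi_j-\Psi_n\rangle_n+o(1).$$

The last term depends only on the step sizes, the bound on $\Psi$ and the implied constant.

*Proof:* In (a), the martingale has finite predictable quadratic variation, so it converges. The other claims follow by summation by parts, since $\pi_{j,n}\in[0,1]$ is nondecreasing in $j$.

For (b), multiply by $\pi_{j,n}$ and sum. Then use $\langle\lambda_j\rangle_n\to0$, $\pi_{-1,n}\to0$ and

$$\sum_{j<n}\pi_{j,n}(\Psi_j-\Psi_{j+1})=\langle\Psi_j-\Psi_n\rangle_n+\pi_{-1,n}(\Psi_0-\Psi_n).\qquad\blacksquare$$

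Let $\nu_n$ be the probability law that gives $x_j$ a mass proportional to $\lambda_j\pi_{j,n}$. The algorithm does not store this law. The next lemma shows that it nevertheless brackets the risk of $\nu_n$, however the other Q-values behave.

**Lemma 2:** In Algorithm 1, $|M_n-\rho(\nu_n)|\le R_n+o(1)$.

*Proof:* Put $d_j=\|w_j-\bar w_j\|_2$, so that $\langle d_j\rangle_n\le h_n$. By (5),

$$\|w_j-\bar w_n\|_2\le d_j+\sum_{l=j}^{n-1}\lambda_ld_l .$$

Average over $j$, exchange the sums, and use $\sum_{j\le l}\lambda_j\pi_{j,n}\le\pi_{l,n}$. This gives

$$\langle\|w_j-\bar w_n\|_2\rangle_n\le2h_n,\qquad\langle\|w_j-w_n\|_2\rangle_n\le2h_n+d_n. \tag{7}$$

Fix $u\in\mathcal Z$ and let $\Psi_j=\|z_j-u\|_2^2/(2\kappa)$. Since projection is nonexpansive and $G$ is convex in $z$,

$$\lambda_j\big[G(z_j,y_j,x_j)-G(u,y_j,x_j)-Dd_j\big]\le\Psi_j-\Psi_{j+1}+O(\lambda_j^2).$$

Also $|\Psi_j-\Psi_n|\le(D/\kappa)\|w_j-w_n\|_2$. By Lemma 1(b) and (7), uniformly in $u$,

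$$M_n\le\langle G(u,y_j,x_j)\rangle_n+Dh_n+\frac D\kappa(2h_n+d_n)+o(1).$$

Replacing $y_j$ by $\bar y_n$ changes the average by at most $2Lh_n$. Hence

$$M_n\le\min_{u\in\mathcal Z}\mathbb E_{\nu_n}[G(u,\bar y_n,X)]+R_n+o(1)\le\rho(\nu_n)+R_n+o(1).$$

The same argument for the dual variable gives

$$M_n\ge\max_{u\in\mathcal Y}\mathbb E_{\nu_n}[G(\bar z_n,u,X)]-R_n-o(1)\ge\rho(\nu_n)-R_n-o(1).\qquad\blacksquare$$

*Proof of Theorem 1:* We first show that $Q_t$ converges, without using any convergence of the auxiliary variables. We then identify the limit. Let $\overline Q$ and $\underline Q$ be the coordinatewise upper and lower limits of $Q_t$.

*The limiting targets.* Fix a pair $i$ and $\eta>0$. For all large $j$,

$$v_{\underline Q}(s_j')-\eta\le x_j\le v_{\overline Q}(s_j')+\eta .$$

By Lemma 1(a), $\langle1_{\{s_j'=s\}}\rangle_n\to P(s|i)$ for every $s$. Since $G$ is bounded, $\rho$ is Lipschitz in total variation. Applying (A1) and letting $\eta\downarrow0$, we obtain

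$$(T\underline Q)(i)\le\liminf_n\,[c(i)+\gamma\rho(\nu_n)]\le\limsup_n\,[c(i)+\gamma\rho(\nu_n)]\le(T\overline Q)(i). \tag{8}$$

*The table converges.* Suppose that $\underline Q(i)<m<\overline Q(i)$. Then $Q_t(i)$ crosses $m$ upward infinitely often. By (6), an upward move ends at or below the left endpoint of $I$. By Lemma 2, that endpoint is at most $c(i)+\gamma\rho(\nu_n)+o(1)$. So (8) gives $m\le(T\overline Q)(i)$. Downward crossings give $m\ge(T\underline Q)(i)$ in the same way. Therefore

$$\overline Q(i)-\underline Q(i)\le(T\overline Q)(i)-(T\underline Q)(i)\le\gamma\|\overline Q-\underline Q\|_\infty .$$

This also holds when $\overline Q(i)=\underline Q(i)$. Maximizing over $i$ shows that $Q_t$ has a limit $Q_\infty$.

*The interval closes along a subsequence.* Fix $i$, and let $w^\circ=(z^\circ,y^\circ)$ be a saddle point of $f_i(\cdot,v_{Q_\infty})$. Write $F(w_n,x_n)=\bar F_n+\xi_n$, where $\bar F_n$ is the conditional mean. Convexity, concavity and uniform continuity of $G$ give

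$$\bar F_n\cdot(w_n-w^\circ)\ge f_i(z_n,y^\circ,v_n)-f_i(z^\circ,y_n,v_n)\ge-o(1).$$

Define the bounded sequence

$$E_n=\frac{\|w_n-w^\circ\|_2^2}{2\kappa}+\frac{\|\bar w_n-w^\circ\|_2^2}{2}.$$

Expanding (5), we find

$$E_{n+1}\le E_n-\lambda_nd_n^2-\lambda_n\xi_n\cdot(w_n-w^\circ)+o(\lambda_n).$$

Both $\sum\lambda_n\xi_n\cdot w_n$ and $\sum\lambda_n\xi_n$ converge. Hence the noise terms have bounded partial sums, even though $w^\circ$ is random.

Put $\Lambda_N=\sum_{n<N}\lambda_n$. Summing the last inequality yields $\sum_{n<N}\lambda_nd_n^2=o(\Lambda_N)$. The Cauchy–Schwarz inequality then gives $\sum_{n<N}\lambda_nd_n=o(\Lambda_N)$. Since $h_n$ is bounded and $h_{n+1}-h_n=\lambda_n(d_n-h_n)$, we also have $\sum_{n<N}\lambda_nh_n=o(\Lambda_N)$. It follows that $\liminf_nR_n=0$.

*The limit is optimal.* For $n\ge1$, the value $Q_n(i)$ is the projection onto $[0,V]$ of a point within $2\gamma R_n+o(1)$ of $c(i)+\gamma\rho(\nu_n)$. By (8), the latter quantity tends to $(TQ_\infty)(i)\in[0,V]$. Passing to a subsequence with $R_n\to0$ gives $Q_\infty(i)=(TQ_\infty)(i)$. This holds for every $i$, so $Q_\infty=Q^*$. ∎

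## IV. The Unmodified Recursion

Algorithm 1 adds a dead zone and a damping term to (4). This section exhibits the two failures that they address, overshoot and rotation.

### A. The exact threshold for optimized certainty equivalents

Suppose that the Q-values are in error by $\Delta$. While $z$ catches up with such an error, it can add about $\Delta^2/(2\kappa)$ to the risk estimate. Discounting removes $(1-\gamma)\Delta$. Balancing the two effects at $\Delta=V$ suggests the threshold

$$\kappa^*=\frac{\gamma V}{2(1-\gamma)}.$$

**Theorem 2:** (Exact threshold) Consider (4) with a loss of the form (2).

(i) If $\kappa\ge\kappa^*$ and Assumption 1(iii) holds, then $Q_t\to Q^*$ almost surely, for every OCE, every MDP and all initial tables.

(ii) Take $\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$, and put $\chi=\alpha(1-\gamma)/(\gamma(1-\alpha))$. Suppose that either

- (a) $\gamma\ge1/2$, $\kappa<\kappa^*$, and $\alpha$ is small enough in terms of $\gamma$ and $\kappa/V$; or
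- (b) $\kappa<(\gamma-\chi)_+^2\,\kappa^*$.

Fix $k\in(1/2,1]$ and $\delta\in(0,1)$. Then there are an MDP with one action per state, initial tables, step sizes $\lambda_t=\lambda_1/t^k$, and a sampling rule for which

$$\mathbb P\Big(\limsup_t\|Q_t-Q^*\|_\infty\ge V/2\Big)\ge1-\delta .$$

The sampling rule selects every pair with probability at least some $\varepsilon>0$ at every step.

Parts (i) and (ii)(a) give a necessary and sufficient condition when $\gamma\ge1/2$. By (ii)(b), the threshold for each fixed CVaR level is $(1-o(1))\kappa^*$ as $\gamma\to1$.

*Proof of Theorem 2(i):* We keep the notation of Section III. Since $G(z,x)\ge x\ge0$, only the upper clipping of $Q$ can be active.

*Lower bound.* The conditional mean of $G(z_n,x_n)$ is $f_i(z_n,v_n)\ge\rho_i(v_n)$. Fix a large $m_0$. Unroll the recursion for $Q_n(i)$ back to the last index in $[m_0,n]$ at which it equals $V$, or to $m_0$ if there is none. No clipping occurs on this stretch.

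In the first case, the starting value is $V\ge(T\underline Q)(i)$. In the second, its weight vanishes as $n\to\infty$. Lemma 1(a) controls the noise as $m_0\to\infty$, so $\underline Q\ge T\underline Q$. Iterating the monotone map $T$ gives $\underline Q\ge Q^*$.

*Confinement of $z$.* Let $\Delta=\max_i(\overline Q(i)-Q^*(i))\le V$, and suppose that $\Delta>0$. Fix $\eta>0$, and put $\Delta'=\Delta+2\eta$ and $v^+=\min\{v^*+\Delta+\eta,V\}$. Eventually

$$v^+-\Delta'\le v_n\le v^+.$$

Fix $i$, and let $U=[u_1,u_2]$ be the set of minimizers of $f_i(\cdot,v^+)$ on $[0,V]$. The mean subgradient $g(z,v)=1-\sum_{s'}P(s'|i)\ell'(v(s')-z)$ is nondecreasing in $z$ and satisfies

$$g(z,v^+)\le g(z,v_n)\le g(z+\Delta',v^+).$$

On $[0,V]$, it is therefore bounded below by a positive constant for $z\ge u_2+\eta$. It is bounded above by a negative constant for $z\le u_1-\Delta'-\eta$.

Outside $[u_1-\Delta'-\eta,\ u_2+\eta]$, both the drift and the projection point toward this interval. The steps tend to zero and the noise series converges. Hence every excursion from the interval ends, and the heights of the excursions tend to zero. We conclude that

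$$\limsup_n\operatorname{dist}(z_n,U)\le\Delta+3\eta. \tag{9}$$

*Upper bound.* Let $\hat u_j$ be the point of $U$ nearest to $z_j$, and let $\Psi_j=(z_j-\hat u_j)^2/(2\kappa)$. As in Lemma 2,

$$\lambda_j[G(z_j,x_j)-G(\hat u_j,x_j)]\le\Psi_j-\Psi_{j+1}+O(\lambda_j^2).$$

The conditional mean of $G(\hat u_j,x_j)$ is eventually at most $\rho_i(v^+)\le\rho_i(v^*)+\Delta+\eta$. Clipping only lowers $Q$, so Lemma 1 gives

$$\overline Q(i)-Q^*(i)\le\gamma(\Delta+\eta)+\gamma\limsup_n\langle\Psi_j-\Psi_n\rangle_n. \tag{10}$$

We have $|\Psi_{j+1}-\Psi_j|\le LV\lambda_j$. Put $\tau=\Delta^2/(4\kappa LV)$. The indices with $\sum_{l=j}^{n-1}\lambda_l\le\tau$ satisfy $\Psi_j-\Psi_n\le\Delta^2/(4\kappa)$, and their total weight tends to $1-e^{-\tau}$. For the other indices we use (9). Letting $\eta\downarrow0$ in (10) and maximizing over $i$, we obtain

$$\Delta\le\gamma\Delta+\frac{\gamma(1+e^{-\tau})\Delta^2}{4\kappa}<\gamma\Delta+\frac{\gamma V\Delta}{2\kappa}\le\Delta .$$

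This contradiction shows that $\Delta=0$. ∎

For the next two proofs we need a form of the ODE method [23]. Plot the iterates against the cumulative step size and interpolate linearly.

**Lemma 3:** Take a sequence of stretches of (4), with a loss of the form (2), shifted to a common compact time interval. Suppose that their largest step tends to zero. Suppose also that, on each subinterval $I$, the total step size spent on transitions from $i$ to $s'$ tends to $P(s'|i)\int_I\mu_i$, where the rates $\mu_i\ge0$ are piecewise constant. Then a subsequence converges uniformly to a Lipschitz path which, at almost every time, satisfies

$$\dot z_i\,(z_i-u)\le-\kappa\mu_i\,[f_i(z_i,v_Q)-f_i(u,v_Q)]\quad\text{for all }u\in[0,V], \tag{11}$$

$$\dot Q(i)\le\mu_i\,[c(i)+\gamma f_i(z_i,v_Q)-Q(i)],\quad\text{with equality if }Q(i)<V. \tag{12}$$

*Proof:* The paths are bounded and uniformly Lipschitz, so a subsequence converges uniformly. Along it, step-weighted sums of continuous functions of the tables converge to the corresponding integrals. Applying this to the update of $Q$ gives (12). Applying it to

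$$(z_{n+1}-u)^2\le(z_n-u)^2-2\kappa\lambda_n[G(z_n,x_n)-G(u,x_n)]+O(\lambda_n^2)$$

gives (11), first for a countable dense set of $u$ and then for all $u$. ∎

We call these limits *fluid paths*. Inequality (11) says that $z_i$ follows the subgradient flow of $\kappa\mu_if_i(\cdot,v_Q)$ constrained to $[0,V]$.

*Proof of Theorem 2(ii):* We build an amplifier that restores a large error against the discount, and connect three copies in a ring. Dividing $Q$, $z$ and $\kappa$ by $V$, we may assume $V=1$. Put $\sigma=\gamma/(2\kappa)$ and $\beta=(1-\alpha)/\alpha$, so that $\chi=(1-\gamma)/(\gamma\beta)$.

*Choice of levels.* There are $J\ge1$ and $b_0,\dots,b_J\in[0,1]$ with

$$b_0<\gamma,\qquad b_j<\gamma+\sigma(b_{j-1}-\chi)_+^2\quad(1\le j\le J),\qquad b_J=1. \tag{13}$$

In case (b), take $J=1$ and $b_0$ close to $\gamma$. In case (a), we have $\sigma>1-\gamma$ and

$$\gamma+(1-\gamma)b^2-b=(1-b)\big(\gamma-(1-\gamma)b\big)\ge0\quad\text{on }[0,1].$$

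Thus $\gamma+\sigma b^2-b$ has a positive minimum on $[0,1]$. Take $b_j=j/J$ with $1/J$ below that minimum. Then (13) holds for all small $\alpha$.

Since the inequalities in (13) are strict, we can fix $\eta\in(0,1/3)$ such that

$$b_0\le\gamma-2\eta,\qquad b_j\le\gamma-2\eta+\sigma(b_j')^2,\qquad b_j':=\Big(b_{j-1}-2\eta-\frac{1-\gamma+\eta}{\gamma\beta}\Big)_+. \tag{14}$$

*The model.* A *block* consists of states $s_0,\dots,s_J$ and reads one outside state, called its input. State $s_0$ moves to the input. For $j\ge1$, state $s_j$ moves to the input with probability $\alpha$ and to $s_{j-1}$ otherwise. We call $s_J$ the output.

Take three blocks, numbered cyclically, and let the input of each be the output of the preceding one. All costs are zero, so $Q^*=0$. Call a block *clear* if all its states have $Q\le\eta$ and $z\le2\eta$.

*One phase.* Consider a fluid path on which one state has rate one and all others have rate zero. Let $A$ be the Q-value of the input. Let $b$ be the Q-value of the preceding state in the block, with $b=A$ for $s_0$. The expected loss of the active state is

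$$f(z)=\max\{z,A\}+\beta(b-z)_+ .$$

Its slopes lie in $\{-\beta,0,1-\beta,1\}$. By (11), $z$ moves monotonically to the nearest minimizer of $f$, with $\dot z\le\kappa\beta$. It arrives within a time bounded in terms of $\alpha$ and $\kappa$. By (12), there is therefore a fixed duration after which

$$|Q-\gamma\min f|\le(1-\gamma)\eta/2 .$$

We call a phase of that duration *long*. All minimizers of $f$ are at most $\max\{A,b\}$, and so is $\min f$. If $b\le A$, the set of minimizers is $[b,A]$ and $\min f=A$.

*Resetting a block.* Suppose that $A\le\eta$. Run long phases at $s_0,\dots,s_J$, in this order. By induction, every state ends with $z\le\eta$ and $Q\le(1+\gamma)\eta/2$. The block is then clear with a strict margin.

*Firing a block.* Suppose that $A\ge1-\eta$ and the block is clear. Run long phases at $s_J,\dots,s_1$, in this order. Each has $b\le\eta$, so $2\eta$ minimizes $f$. Each state therefore keeps $z\le2\eta$ and ends with $Q\ge\gamma-2\eta$. Next, a long phase at $s_0$ gives $Q(s_0)\ge\gamma-2\eta\ge b_0$.

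Now, for $j=1,\dots,J$, run $s_j$ for a time $b_j'/(\kappa\beta)$. Assume inductively that $Q(s_{j-1})\ge b_{j-1}$. At time $t$ in this phase, $z\le2\eta+\kappa\beta t$. If the phase has positive length, then whenever $Q(s_j)<1$,

$$\dot Q(s_j)\ge\gamma(1-\eta)+\gamma\beta(b_{j-1}-2\eta-\kappa\beta t)-1\ge\gamma\beta(b_j'-\kappa\beta t)\ge0 .$$

Integrating and using (14), we get

$$Q(s_j)\ge\min\{1,\ \gamma-2\eta+\sigma(b_j')^2\}\ge b_j .$$

In particular, the output ends at $1$.

*One round.* Call the tables *ready at block 1* if the output of block 1 is at least $1-\eta$ and blocks 2 and 3 are clear. From such tables, reset block 3, fire block 2, and reset block 1. Each operation has the input that it requires.

Every fluid path thus ends ready at block 2, with a fixed positive margin in each defining inequality. Repeating with rotated indices gives a periodic deterministic schedule whose rounds have a fixed length.

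*The stochastic recursion.* There is $\varepsilon_0>0$ such that a round of (4) also takes ready tables to ready tables, under two conditions:

- all its steps are at most $\varepsilon_0$;
- throughout the round, the step size accumulated on each transition is within $\varepsilon_0$ of its scheduled value.

Otherwise there would be failing rounds with $\varepsilon_0\to0$. The ready tables form a compact set, so Lemma 3 would produce a fluid path that violates the margin.

Let $N=3(J+1)$. At each step, independently, select a uniformly random state with probability $N\varepsilon$. Otherwise select the state that the schedule assigns to the current cumulative step size. For small $\varepsilon$ and $\lambda_1$, the expected discrepancies within every round are below $\varepsilon_0/2$.

The centered discrepancies are increments of finitely many martingales, each of total variance at most $\lambda_1^2\sum_tt^{-2k}$. By Kolmogorov's inequality, if $\lambda_1$ is small enough, all these martingales stay below $\varepsilon_0/4$ in absolute value forever with probability at least $1-\delta$. Start from ready tables. On this event, every round begins with some Q-value at least $1-\eta>1/2$. ∎

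### B. Uniform sampling

The counterexample exploits changing visiting frequencies. With equal frequencies, a ratio of smaller order is enough.

**Theorem 3:** (Uniform sampling) Suppose that the pairs $i_t$ are independent and uniform. Suppose that the steps $\lambda_t\in(0,1]$ are deterministic, with $\sum\lambda_t=\infty$ and $\sum\lambda_t^2<\infty$. If

$$\kappa>\frac{\gamma V}{\sqrt{1-\gamma}},$$

then (4) satisfies $Q_t\to Q^*$ almost surely, for every OCE, every MDP and all initial tables.

*Proof:* By martingale convergence, Lemma 3 applies to late stretches of almost every run. A diagonal argument places every accumulation point of $Q_t$ on a fluid path defined for all real times. Rescale time so that $\mu_i=1$. Let $K$ be the least Lipschitz constant of $t\mapsto Q(t)$ in $\|\cdot\|_\infty$.

We first show that $|\dot z_i|\le K$. Fix $\tau>0$. Whenever $z_i(t+\tau)-z_i(t)>K\tau$, every argument $v_Q(s')-z_i$ of $\ell$ is strictly smaller at time $t+\tau$ than at time $t$. Monotonicity of $\partial\ell$ and of the normal cone of $[0,V]$ then gives $\dot z_i(t+\tau)\le\dot z_i(t)$.

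Thus $(z_i(t+\tau)-z_i(t)-K\tau)_+$ is nonincreasing in $t$. If it were ever positive, $z_i$ would be unbounded backward in time. The opposite inequality is symmetric, which proves the claim.

Taking $u$ to be a minimizer in (11), we get $0\le f_i(z_i,v_Q)-\rho_i(v_Q)\le VK/\kappa$. Hence (12) can be written as

$$\dot Q=TQ-Q+\phi,\qquad0\le\phi_i\le E:=\gamma VK/\kappa .$$

This remains true where $Q(i)=V$, since there $\dot Q(i)=0$ almost everywhere and $(TQ)(i)\le V$.

Put $H=TQ+\phi$. Then $Q(t)=\int_0^\infty e^{-u}H(t-u)\,du$, and so

$$Q(t+\tau)-Q(t)=\int_0^\tau\!\!\int_0^\infty e^{-u-u'}\,[H(t+\tau-u)-H(t-u')]\,du'\,du .$$

The modulus $\omega(\tau)=\sup_t\|Q(t+\tau)-Q(t)\|_\infty$ therefore satisfies

$$\omega(\tau)\le\int_0^\tau\!\!\int_0^\infty e^{-u-u'}\,[\gamma\,\omega(\tau-u+u')+E]\,du'\,du .$$

The right side is a monotone $\gamma$-contraction on bounded continuous functions of $\tau\ge0$. Direct integration shows that its fixed point is

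$$\frac{E}{1-\gamma}\Big(1-e^{-\tau\sqrt{1-\gamma}}\Big),$$

so $\omega$ is bounded by this function. Consequently

$$K\le\frac{E}{\sqrt{1-\gamma}}=\frac{\gamma V}{\kappa\sqrt{1-\gamma}}\,K,$$

which forces $K=0$. Then $\phi=0$ and $Q=TQ$. ∎

### C. Failure for every ratio

In [1], the absolute semi-deviation $\mathbb E[X]+r\,\mathbb E[(X-\mathbb E[X])_+]$ is represented by

$$G(z,y,x)=x+r(x-z)_++ry(z-x). \tag{15}$$

We take $\mathcal Z=[0,V]$ and $\mathcal Y=[0,1]$. Consider the following MDP with three states and one action. Two states are absorbing, with costs $0$ and $C$. The third state $o$ has cost $0$ and moves to each of them with probability $1/2$.

**Theorem 4:** (Non-convergence) Run (4) with the loss (15) on this MDP, with sampling and step sizes as in Theorem 3. For every $r\in(0,1]$, $\gamma\in(0,1)$, $\kappa>0$ and all initial tables, $\mathbb P(Q_t\to Q^*)=0$.

*Proof:* The absorbing states have optimal values $0$ and $V$. At $o$,

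$$f_o(z,y,v^*)=\rho^*+r(z-V/2)(y-1/2),\qquad\rho^*=V/2+rV/4,$$

and $Q^*(o)=\gamma\rho^*\in(0,V)$. Number the visits to $o$ by $n$.

We first show that, almost surely, $Q_t\to Q^*$ implies $(z_n,y_n)\to(V/2,1/2)$. Plot $(z_n,y_n)$ against the step size accumulated at $o$. As in Lemma 3, each accumulation point starts a Lipschitz limit path $(z(t),y(t))$.

The value $Q_n(o)$ converges to an interior point, and the noise series converges. The update of $Q$ therefore forces $f_o(z(t),y(t),v^*)=\rho^*$, that is,

$$(z(t)-V/2)(y(t)-1/2)=0\quad\text{for all }t\ge0 .$$

If $z(0)\ne V/2$, then $y(t)=1/2$ for small $t$. The projection of $y$ is then inactive, so $\dot y=\kappa r(z-V/2)\ne0$, a contradiction. If $y(0)\ne1/2$, then $z(t)=V/2$ for small $t$. This gives $\dot z=\kappa r(1/2-y)\ne0$, again a contradiction. The claim follows.

Let $\xi_n\in\{0,1\}$ indicate a transition to the state of cost $C$. With $\iota=\sqrt{-1}$, put

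$$\zeta_n=(z_n-V/2)+\iota(y_n-1/2),\qquad Y_n=(\xi_n-1/2)+\iota(V/2-x_n).$$

On the event of convergence, there is a visit $m$ from which the projections at $o$ are inactive and $z_n$ lies strictly between the two successor values. For $n\ge m$, recursion (4) is then exactly

$$\zeta_{n+1}=(1+\iota\kappa r\lambda_n)\zeta_n+\kappa r\lambda_nY_n .$$

Each multiplier has modulus at least one, and $\zeta_n\to0$. Therefore

$$\sum_{n\ge m}\frac{\kappa r\lambda_nY_n}{\prod_{j=m}^n(1+\iota\kappa r\lambda_j)}=-\zeta_m. \tag{16}$$

It remains to show that (16) has probability zero for each fixed $m$. Condition on the whole visiting order and on $\xi_0,\dots,\xi_{m-1}$. This determines $\zeta_m$, the step sizes, and all tables at the absorbing states. The summands in (16) are then independent, and each takes two distinct values with probability $1/2$. Either infinitely many of them have two distinct real parts, or infinitely many have two distinct imaginary parts.

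Choose $N$ summands of that kind and condition on all the others. By the Erdős–Littlewood–Offord inequality [24], a sum of $N$ nonzero real numbers with independent fair signs takes any given value with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. Letting $N\to\infty$, and then taking a union over $m$, completes the proof. ∎

## V. Examples

We start with optimized certainty equivalents. Every loss (2) satisfies Assumption 1(i)–(ii), because $\ell'$ is bounded on $[-V,V]$. For costs in $[0,1]$, the threshold is

$$\kappa^*=\frac{\gamma}{2(1-\gamma)^2}.$$

With equal step sizes, recursion (4) therefore converges for all OCEs, models and admissible visiting orders exactly when $\gamma\le1/2$. At $\gamma=0.99$, the same guarantee requires $\kappa\ge4950$, while $\kappa>990$ suffices under uniform sampling. Algorithm 1 converges with $\kappa=1$ at every discount factor.

The absolute semi-deviation satisfies (A1) and (A2) for $r\in[0,1]$, and the loss (15) has bounded subgradients. Algorithm 1 thus converges on the model of Theorem 4, with the same loss.

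The finite Kusuoka representations considered in [1] correspond to

$$G(z,y,x)=\sum_{j=1}^my_j\big(z_j+(x-z_j)_+/\alpha_j\big).$$

Here $\alpha_j\in(0,1]$, $\mathcal Z=[0,V]^m$, and $\mathcal Y$ is a closed convex set of probability vectors. Theorem 1 applies, although saddle points need not be unique.

Finally, take $0<\alpha_1<\alpha_2<1$, $\mathcal Z=\mathcal Y=[0,V]$ and

$$G(z,y,x)=\frac{\alpha_2z+(x-z)_+-\alpha_1y-(x-y)_+}{\alpha_2-\alpha_1}.$$

Then (1) is the average of the quantiles with tail probabilities between $\alpha_1$ and $\alpha_2$, known as range value-at-risk. This risk measure is not convex, and $G$ is not monotone in $x$. Theorem 1 still applies, because its proof uses monotonicity only through $\rho$.

## VI. Conclusion

Under Assumption 1, minimax risk measures can be learned with one update per transition and one step size, under the sampling conditions of classical Q-learning. The unmodified recursion lacks this property. For optimized certainty equivalents and $\gamma\ge1/2$ it has an exact step-size threshold, and for the absolute semi-deviation it can fail at every ratio.

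We have not proved a convergence rate for Algorithm 1. We also leave open the exact threshold for $\gamma<1/2$, and whether the order $V/\sqrt{1-\gamma}$ in Theorem 3 is necessary.
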